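\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\underline{\mathbf{G}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
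\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{A short proof of the spectral phase transition\\ for community detection in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiomoko Ali and Couillet showed that the $\alpha$-normalized modularity matrix of a dense degree-corrected stochastic block model is close in operator norm to a spiked random matrix, and that its isolated eigenvalues are located by a small deterministic matrix. In this article, we give a short and complete proof of both statements. The approximation follows from one exact projection identity, which replaces the Taylor expansions of the original proof. The localization requires that the noise have no eigenvalue outside its limiting support, a fact which the original proof admits. We derive it, in the gaps of the support as well, from a self-bounding inequality for one positive random variable. The argument works directly on the Bernoulli entries and uses no Gaussian comparison, path counting or fluctuation averaging.
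\end{abstract}

\section{Introduction and Motivations}

Spectral methods look for the communities of a network in the few eigenvalues of a graph matrix that separate from all the others. Deciding when such eigenvalues exist is therefore the first step in their analysis. For the modularity matrix \cite{N06} of the stochastic block model, Nadakuditi and Newman \cite{NN12} found a sharp transition, of the kind known for spiked random matrices \cite{BBP05}. The degree-corrected stochastic block model (DCSBM) \cite{KN11} is harder to treat, because its nodes have unequal expected degrees and its noise is no longer semicircular.

For a DCSBM graph on $n$ nodes with adjacency matrix $\bA$, degree vector $\bd=\bA\one_n$, degree matrix $\bD=\cD(\bd)$ and $m=\frac12\bd^\T\one_n$ edges, Tiomoko Ali and Couillet \cite{TC16} (see also \cite{TC18}) considered
\[
\bL_\alpha=\frac{(2m)^\alpha}{\sqrt n}\,\bD^{-\alpha}\bB\bD^{-\alpha},
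\qquad \bB=\bA-\frac{\bd\bd^\T}{2m}.
\]
Their central result is that $\bL_\alpha$ is asymptotically a spiked random matrix whose isolated eigenvalues can be computed \cite[Theorems 1 and 3]{TC16}. The detectability threshold and the optimal choice of $\alpha$ rest on it.

The proof in \cite{TC16} first expands $\bd\bd^\T$, $(2m)^{-1}$, $(2m)^\alpha$ and $\bD^{-\alpha}$ and multiplies the expansions. It then replaces the noise by a Gaussian matrix, by an appeal to universality, and integrates by parts. The absence of noise eigenvalues outside the limiting support is stated without proof. Rigorous results of the required kind are available from the local laws of Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK17} and of Alt, Erd\H{o}s, Kr\"uger and Nemish \cite{AEKN19}. These rely on a stability theory for the limiting equation and on fluctuation averaging \cite{EKY13}. The recent streamlined treatment of spiked matrices by Geng, He, Liu and Zou \cite{GHLZ26} uses moment estimates for the norm. It assumes that the variances have constant row sums, which in general fails here.

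Our proof consists of the following steps.
\begin{itemize}
\item The matrix $\bB$ is unchanged by an oblique projection which annihilates the dominant part of $\bA$. This gives the spiked approximation in a few lines (Section~\ref{sec:equiv}).
\item Off the limiting support, the imaginary part of the limiting equation is a strict contraction. The same contraction gives the limit of the resolvent and bounds the sixth moment of a smoothed eigenvalue count. That bound excludes outliers of the noise (Sections~\ref{sec:lsd} and~\ref{sec:noout}).
\item Once the class indicators are centered, the determinant that locates the isolated eigenvalues is asymptotically block diagonal. We read off their exact number (Section~\ref{sec:isol}).
\end{itemize}

Several ingredients are borrowed. The matrix $\bB$ is an instance of Wedderburn's rank reduction \cite{CFG95}, and $\bB\one_n=0$ is well known \cite{N06}. The determinant method is that of \cite{BGN11}. Lemma~\ref{lem:diag} uses the standard continuity argument for weak local laws \cite{BGK16}, and Lemma~\ref{lem:iso} a standard martingale decomposition \cite{BS10}. Drawing stability from the imaginary part of the limiting equation is an idea of \cite{AEK19}. Linear recursions for the imaginary part of a resolvent go back to \cite{AAT73} (see also \cite{BG13}), and recursive moment bounds appear, with cumulant expansions, in \cite{LS18}. To our knowledge, the use of identity \eqref{eq:key} and the argument of Section~\ref{sec:noout} are new.

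\medskip
\noindent{\it Notations:} Vectors and matrices are in boldface. We write $\cD(\bv)$ for the diagonal matrix built on $\bv$, $\one_n$ for the all-ones vector and $\mathbf e_i$ for the $i$-th basis vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\C^+=\{z:\im z>0\}$. The transpose $\T$ never includes a conjugation. Eigenvalues are counted with multiplicity.

\section{Preliminaries}

The $n$ nodes are split into classes $\mathcal C_1,\dots,\mathcal C_K$. Node $i$ has class $g_i$ and weight $q_i$. We let $\bq=(q_i)_{i\le n}$ and $\bD_q=\cD(\bq)$, and we let $\bJ\in\{0,1\}^{n\times K}$ have the class indicators as columns. The model is that of \cite{TC16}.

\begin{assumption}\label{as}
The integer $K$, the symmetric matrix $\bM\in\R^{K\times K}$ and $\alpha\in\R$ are fixed, and:
\begin{enumerate}
\item given the weights, the $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with parameters $p_{ij}=q_iq_j(1+M_{g_ig_j}/\sqrt n)$, and $A_{ii}=0$;
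\item the $q_i$ are i.i.d.\ with a law $\mu$ whose support is a compact subset of $(0,1)$;
\item $|\mathcal C_a|/n\to c_a>0$ as $n\to\infty$; we put $\bc=(c_a)_{a\le K}$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The noise matrices are\footnote{Thus $X_{ii}=0$. Any other bounded choice of the diagonal of $\bX$ changes the matrix $\tilde\bL_\alpha$ below by $O(n^{-1/2})$ in norm.}
\[
\bX=\bA-\E[\bA\mid\bq],\qquad \bW=\frac1{\sqrt n}\bD_q^{-\alpha}\bX\bD_q^{-\alpha}.
\]
Hoeffding's inequality gives the following bounds (Appendix~\ref{app:elem}). They show in particular that $\bL_\alpha$ is well defined for large $n$.

\begin{lemma}\label{lem:elem}
Let $\hat\bq=\bd/\sqrt{2m}$ and $\hat\bc=\bJ^\T\bq/\bq^\T\one_n$. Almost surely, $\hat\bc\to\bc$, $\max_i|\hat q_i-q_i|\to0$, and for all large $n$,
\[
\|\bX\|\le4\sqrt n,\qquad |\one_n^\T\bX\one_n|\le2n\sqrt{\log n}.
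\]
\end{lemma}

Both terms of $\bB$ have norm of order $n$, while their difference has norm $O(\sqrt n)$. We shall obtain this cancellation exactly, by projecting along $\bq$ onto $\one_n^\perp$. The outcome is \cite[Theorem 1]{TC16}.

\begin{theorem}[Random equivalent]\label{thm:approx}
Almost surely, $\|\bL_\alpha-\tilde\bL_\alpha\|\to0$, where $\tilde\bL_\alpha=\bW+\bU\bm\Lambda\bU^\T$ and
\[
\bU=\begin{bmatrix}\dfrac{\bD_q^{1-\alpha}\bJ}{\sqrt n}&\dfrac{\bD_q^{-\alpha}\bX\one_n}{\bq^\T\one_n}\end{bmatrix},
\qquad
\bm\Lambda=\begin{bmatrix}(\bI_K-\one_K\bc^\T)\bM(\bI_K-\bc\one_K^\T)&-\one_K\\-\one_K^\T&0\end{bmatrix}.
\]
\end{theorem}

\section{Main Results}\label{sec:main}

The theorems, the proposition and the corollary carry the same numbers as their counterparts in \cite{TC16}. Since $\alpha$ is fixed, we omit it from the limiting objects.

\subsection{Eigenvalues}

The limiting variance profile of $\sqrt n\,\bW$ is
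\[
s(p,q)=(pq)^{1-2\alpha}-(pq)^{2-2\alpha},\qquad p,q\in\supp\mu.
\]
To define the limits, we recall a standard deterministic fact, valid for any bounded, symmetric, nonnegative kernel \cite[Theorem 2.1]{AEK19}. For each $z\in\C^+$ there is a unique bounded function $f_z:\supp\mu\to\C^+$ such that
\begin{equation}\label{eq:qve}
-\frac1{f_z(p)}=z+\int s(p,q)f_z(q)\,\mu(dq).
\end{equation}
Moreover, $f_z(q)=\int(t-z)^{-1}\nu_q(dt)$ for a measurable family of symmetric probability measures $\nu_q$, all carried by one compact interval.

Put $\bar\pi=\int\nu_q\,\mu(dq)$, $\cS=\supp\bar\pi$, $S=\max\cS$, and
\[
e_{ab}(z)=\int q^{a-2b\alpha}f_z(q)\,\mu(dq),\qquad E_1=e_{11},\qquad E_2=e_{21}.
\]
Equation \eqref{eq:qve} says that $f_z(q)=(-z-E_1(z)q^{1-2\alpha}+E_2(z)q^{2-2\alpha})^{-1}$, so these are the functions of \cite{TC16}.\footnote{In \cite{TC16} the solution is described by the condition $E_1,E_2\in\C^+$. Our pair satisfies it. We single out the solution by the stronger condition $f_z\in\C^+$, and we claim uniqueness only under that condition.} Each $e_{ab}$ is the Stieltjes transform of a symmetric positive measure with support $\cS$. It is therefore analytic and odd on $\C\setminus\cS$, with positive derivative on $\R\setminus\cS$.

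\begin{theorem}[Limiting spectrum]\label{thm:lsd}
Almost surely, the empirical spectral distribution of $\bL_\alpha$ converges weakly to $\bar\pi$, whose Stieltjes transform is $e_{00}$.
\end{theorem}

\begin{proposition}[No eigenvalues outside the support]\label{prop:noout}
Almost surely, for every $\epsilon>0$ and all large $n$, every eigenvalue of $\bW$ is within distance $\epsilon$ of $\cS$.
\end{proposition}

This is stronger than the statement admitted in \cite{TC16}, which has $[-S,S]$ in place of $\cS$.

Now let $m_\mu=\int q\,\mu(dq)$, $v_\mu=\int q^{2\alpha}\mu(dq)$ and $\bar\bM=(\cD(\bc)-\bc\bc^\T)\bM$. The eigenvalues of $\bar\bM$ are real, because $\cD(\bc)-\bc\bc^\T$ is positive semidefinite. The matrix of \cite[Theorem 3]{TC16}, defined wherever $e_{10}(z)\ne0$, is
\begin{align*}
\bG_z&=\bI_K+E_2(z)\,\bar\bM(\bI_K-\bc\one_K^\T)+\theta(z)\,\bc\one_K^\T,\\
\theta(z)&=-1-\frac{ze_{10}(z)}{m_\mu}+\frac{E_2(z)}{m_\mu e_{10}(z)}\big(v_\mu+ze_{0,-1}(z)\big).
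\end{align*}
We also use two functions that are analytic on all of $\C\setminus\cS$:
\[
\phi(z)=\frac{z^2e_{10}(z)^2-zE_2(z)\big(v_\mu+ze_{0,-1}(z)\big)}{m_\mu^2},
\qquad F(z)=\phi(z)\det\big(\bI_K+E_2(z)\bar\bM\big).
\]

\begin{theorem}[Isolated eigenvalues]\label{thm:isol}
Let $\rho\in\R\setminus\cS$, and let $k\ge0$ be the multiplicity of $0$ as an eigenvalue of $\bG_\rho$. Then exactly $k$ eigenvalues of $\bL_\alpha$ converge to $\rho$. That is, almost surely, for every small enough $\epsilon>0$ and all large $n$, $\bL_\alpha$ has exactly $k$ eigenvalues in $(\rho-\epsilon,\rho+\epsilon)$.

The integer $k$ is also the order of vanishing of $F$ at $\rho$. With this definition of $k$, the conclusion holds even when $e_{10}(\rho)=0$.
\end{theorem}

\begin{remark}
The original statement asserts that $k$ such eigenvalues exist. Theorem~\ref{thm:isol} adds that there are no others. The two factors of $F$ correspond to the two types of isolated eigenvalues distinguished in \cite{TC16}: the zeros of $\phi$ depend neither on $\bM$ nor on $\bc$, and only the second factor sees the communities.
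\end{remark}

\subsection{Application: the detectability threshold}

A nonzero eigenvalue $\ell$ of $\bar\bM$ of multiplicity $k$ contributes the factor $(1+\ell E_2)^k$ to $F$. Each real zero of this factor is thus the limit of $k$ eigenvalues of $\bL_\alpha$, which we call \emph{associated with $\ell$}.

\begin{corollary}[Phase transition]\label{cor}
There are eigenvalues associated with $\ell$ that have a limit $\rho\notin[-S,S]$ if and only if
\[
|\ell|>\tau:=-\lim_{x\downarrow S}\frac1{E_2(x)}.
\]
In that case $\rho$ is the only solution of $E_2(\rho)=-1/\ell$ outside $[-S,S]$. If $(x_-,x_+)$ is a bounded component of $\R\setminus\cS$, it contains such a limit if and only if $\lim_{x\downarrow x_-}E_2(x)<-1/\ell<\lim_{x\uparrow x_+}E_2(x)$.
\end{corollary}

The first assertion is \cite[Corollary 1]{TC16}, which is derived there for $\cS=[-S,S]$. The last one is the criterion given in \cite[Section 5.3]{TC16} for a disconnected support.

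\section{Concluding Remarks}

Two features make the proof short. First, the dependence between $\bA$ and its degrees is handled by an identity, so that Theorem~\ref{thm:approx} needs only Lemma~\ref{lem:elem}. Second, excluding outliers does not require an accurate approximation of the trace of the resolvent. The proofs in \cite{AEK17,AEKN19} refine that approximation until its error is smaller than the contribution of one eigenvalue. We only bound the imaginary part of the trace up to a constant factor, and for this bound positivity takes the place of cancellation.

The proof of Proposition~\ref{prop:noout} uses the form of the variance profile only through \eqref{eq:dyson} and the bounds preceding it, so it may serve for other models. We have not revisited the eigenvector statistics of \cite[Theorems 4 and 5]{TC16}, nor the estimator of the optimal $\alpha$.

\section{Proofs}

\subsection*{Preliminaries}

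The letter $C$ denotes constants independent of $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$, uniformly in any parameters. An intersection of polynomially many such events holds w.o.p. Besides Hoeffding's inequality, we use two classical inequalities.
\begin{itemize}
\item \emph{Hanson--Wright} \cite[Theorem 1.1]{RV13}. If $\bm\zeta$ has independent centered real entries bounded by $C_0$, and $\bN$ is a real deterministic matrix, then for some $\gamma=\gamma(C_0)>0$ and all $t>0$,
\[
\mathbb P\big(|\bm\zeta^\T\bN\bm\zeta-\E\bm\zeta^\T\bN\bm\zeta|>t\big)\le2\exp\Big(-\gamma\min\big\{t^2/\|\bN\|_F^2,\ t/\|\bN\|\big\}\Big).
\]
\item \emph{Burkholder} \cite{B73}, followed by Minkowski's inequality. Martingale differences $Z_i$ satisfy $\E|\sum_iZ_i|^4\le C(\sum_i\|Z_i\|_{L^4}^2)^2$.
\end{itemize}

\subsection{Random equivalent for $\bL_\alpha$}\label{sec:equiv}

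Write $\bA=\bq\bq^\T+\bR$, and let $\bP$ be the projection along $\bq$ onto $\one_n^\perp$:
\[
\bR=\bX+\frac1{\sqrt n}\bD_q\bJ\bM\bJ^\T\bD_q-\cD\big((p_{ii})_{i\le n}\big),
\qquad \bP=\bI_n-\frac{\bq\one_n^\T}{\bq^\T\one_n}.
\]
Since $\bB\one_n=0$, we have $\bB=\bP\bB\bP^\T$. Since $\bP\bq=0$, we have $\bP\bA=\bP\bR$. Therefore
\begin{equation}\label{eq:key}
\bB=\bP\bR\bP^\T-\frac{(\bP\bR\one_n)(\bP\bR\one_n)^\T}{2m}.
\end{equation}
The weights are bounded away from $0$, so $\|\bP\|=O(1)$. By Lemma~\ref{lem:elem}, $\|\bR\|=O(\sqrt n)$ and $2m=(\hat\bq^\T\one_n)^2\ge n^2/C$. The last term of \eqref{eq:key} thus has norm $O(1)$, and $\|\bB\|=O(\sqrt n)$. In
$\bL_\alpha=n^{-1/2}\cD(\hat\bq)^{-\alpha}\bB\cD(\hat\bq)^{-\alpha}$
we may then replace $\hat\bq$ by $\bq$, and we get, in operator norm,
\[
\bL_\alpha=\frac1{\sqrt n}\bD_q^{-\alpha}\bP\Big(\bX+\frac1{\sqrt n}\bD_q\bJ\bM\bJ^\T\bD_q\Big)\bP^\T\bD_q^{-\alpha}+o(1).
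\]
Finally, using $\bq=\bD_q\bJ\one_K$,
\[
\bP\bD_q\bJ=\bD_q\bJ(\bI_K-\one_K\hat\bc^\T),\qquad
\bP\bX\bP^\T=\bX-\frac{\bq\one_n^\T\bX+\bX\one_n\bq^\T}{\bq^\T\one_n}+\frac{\one_n^\T\bX\one_n}{(\bq^\T\one_n)^2}\,\bq\bq^\T.
\]
By Lemma~\ref{lem:elem}, $\hat\bc\to\bc$ and the last term has norm $O(\sqrt{\log n})=o(\sqrt n)$. The remaining terms give $\tilde\bL_\alpha$. This proves Theorem~\ref{thm:approx}.\qed

\subsection{Limiting spectral distribution of $\bL_\alpha$}\label{sec:lsd}

\paragraph{The contraction.}
We have $\nu_q(\cS)=1$ for $\mu$-almost every $q$, and we discard the other values of $q$. Let $h_z(q)=\int|t-z|^{-2}\nu_q(dt)$, and let $\cK\subset\C\setminus\cS$ be compact. On $\cK$, uniformly in $q$, both $f_z(q)$ and $h_z(q)$ are bounded and Lipschitz in $z$, and $h_z(q)\ge1/C$. Apply the law of large numbers at a countable dense set of points $z$. Almost surely, uniformly on every such $\cK$,
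\begin{equation}\label{eq:lln}
\frac1n\sum_{i\in\mathcal C_a}q_i^\beta\psi_z(q_i)\to c_a\int q^\beta\psi_z(q)\,\mu(dq),\qquad\psi\in\{1,f,h\},
\end{equation}
for the finitely many exponents $\beta$ used below. From now on we fix weights for which \eqref{eq:lln} holds, so that only the edges are random.

The $W_{ij}$, $i<j$, are independent, centered and $O(n^{-1/2})$, and $W_{ii}=0$. Their variances $\sigma_{ij}=\E W_{ij}^2$ satisfy $n\sigma_{ij}=s(q_i,q_j)+O(n^{-1/2})$ for $i\ne j$. For $z\in\cK$ with $\eta=\im z>0$, put
\[
f_i=f_z(q_i),\qquad h_i=h_z(q_i)=\frac{\im f_i}\eta,\qquad u_i=\frac{h_i}{|f_i|^2}.
\]
The imaginary part of \eqref{eq:qve} reads $u_i=1+\int s(q_i,q)h_z(q)\mu(dq)$. Hence $1\le u_i\le C$ and $|f_i|\ge1/C$. Since $s$ is a difference of two products of powers, \eqref{eq:lln} lets us replace the integrals by sums. For large $n$, uniformly in $i$ and $z$,
\begin{equation}\label{eq:dyson}
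-\frac1{f_i}=z+\sum_j\sigma_{ij}f_j+o(1),\qquad\quad
\sum_j\sigma_{ij}h_j=u_i-1+o(1)\le\kappa u_i,
\end{equation}
where $\kappa=\kappa(\cK)<1$ is a constant.

\paragraph{Removing one node.}
Let $\bQ=\bQ(z)=(\bW-z\bI_n)^{-1}$. Let $\bQ^{(i)}$ be the resolvent of $\bW$ with row and column $i$ deleted, padded with zeros to size $n$. It is independent of $\bw_i=\bW\mathbf e_i$, and $\E_i$ denotes expectation over $\bw_i$ alone. Block inversion gives
\begin{equation}\label{eq:schur}
\bQ=\bQ^{(i)}+Q_{ii}\bx_i\bx_i^\T,\qquad \bx_i=\mathbf e_i-\bQ^{(i)}\bw_i,\qquad-\frac1{Q_{ii}}=z+\bw_i^\T\bQ^{(i)}\bw_i.
\end{equation}
We have $\im\bQ^{(i)}=\eta\,(\bQ^{(i)})^*\bQ^{(i)}$. Taking imaginary parts in the last identity of \eqref{eq:schur}, and then using the first one, we obtain
\begin{equation}\label{eq:ward}
\frac{\im Q_{ii}}\eta=|Q_{ii}|^2\|\bx_i\|^2,\qquad
\sum_j|Q_{jj}-Q^{(i)}_{jj}|=|Q_{ii}|\,\|\bx_i\|^2\le\frac1\eta.
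\end{equation}
For any complex matrix $\bN$ independent of $\bw_i$, the Hanson--Wright inequality, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:hw}
\Big|\bw_i^\T\bN\bw_i-\sum_j\sigma_{ij}N_{jj}\Big|\le\frac{\log^2n}n\|\bN\|_F\qquad\text{w.o.p.}
\end{equation}
The next lemma is deduced from \eqref{eq:dyson}--\eqref{eq:hw} in Appendix~\ref{app:diag}. No rate of convergence is needed.

\begin{lemma}[Diagonal entries]\label{lem:diag}
For each compact $\cK\subset\C\setminus\cS$ there is a deterministic sequence $\epsilon_n\to0$ such that, for $z\in\cK$ with $\im z\ge n^{-2/3}$, we have $\max_i|Q_{ii}-f_i|\le\epsilon_n$ w.o.p.
\end{lemma}

Together with \eqref{eq:lln}, it gives $\frac1n\tr\bQ(z)\to e_{00}(z)$ almost surely, for each $z\in\C^+$. So the empirical spectral distribution of $\bW$ converges to $\bar\pi$. By Theorem~\ref{thm:approx}, $\bL_\alpha-\bW$ is the sum of a matrix of rank at most $K+1$ and a matrix of vanishing norm. Neither affects the limit, which proves Theorem~\ref{thm:lsd}.\qed

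\subsection{No eigenvalues outside the support}\label{sec:noout}

Since $\|\bW\|\le C$ for large $n$, it suffices to show that a given compact set $\mathcal I\subset\R\setminus\cS$ almost surely contains no eigenvalue of $\bW$ for large $n$. Take $\cK=\mathcal I+\mathrm i[0,1]$ and $z=x+\mathrm i\eta$, with $x\in\mathcal I$ and $\eta=n^{-2/3}$. Every $o(1)$ in this subsection has a deterministic bound, uniform in $x$ and $i$. The matrices
\[
\bH=\frac{\im\bQ}\eta=\big((\bW-x\bI_n)^2+\eta^2\bI_n\big)^{-1},\qquad\bH^{(i)}=\frac{\im\bQ^{(i)}}\eta
\]
are positive semidefinite. Define
\begin{align*}
T&=1+\frac1n\sum_ju_jH_{jj},&\xi_i&=\|\bx_i\|^2=1+\bw_i^\T\bH^{(i)}\bw_i,\\
T_i&=1+\frac1n\sum_ju_jH^{(i)}_{jj},&\bar\xi_i&=\E_i\xi_i=1+\sum_j\sigma_{ij}H^{(i)}_{jj}.
\end{align*}
We claim that $\E T^6\le C$.

We first check that removing a node changes $T$ by a small fraction of itself. Work on the event where Lemma~\ref{lem:diag} holds at $z$ and \eqref{eq:hw} holds with $\bN=\bH^{(i)}$ for all $i$. By positivity, $\|\bH^{(i)}\|_F\le\tr\bH^{(i)}\le nT_i$, so $\xi_i\le CT_i\log^2n$. Then \eqref{eq:ward} gives
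\[
\frac1n\sum_j|H_{jj}-H^{(i)}_{jj}|\le\frac{|Q_{ii}|\,\xi_i}{n\eta}\le\frac{C\log^2n}{n^{1/3}}\,T_i.
\]
Consequently,
\begin{equation}\label{eq:close}
T_i=(1+o(1))\,T,\qquad\bar\xi_i\le1+\sum_j\sigma_{ij}H_{jj}+o(1)\,T.
\end{equation}
On the same event, $u_iH_{ii}=u_i|Q_{ii}|^2\xi_i=(1+o(1))h_i\xi_i$, by \eqref{eq:ward} and Lemma~\ref{lem:diag}. Also $\sum_ih_i\sigma_{ij}\le\kappa u_j$, by \eqref{eq:dyson} and the symmetry of $\sigma$. Hence
\begin{equation}\label{eq:two}
T-1=(1+o(1))\,\frac1n\sum_ih_i\xi_i,\qquad\quad\frac1n\sum_ih_i\bar\xi_i\le C+(\kappa+o(1))\,T.
\end{equation}

All these variables are nonnegative and bounded by a fixed power of $n$. The complement of our event therefore contributes $o(1)$ to the expectations below. Since $T_i$ is independent of $\bw_i$, \eqref{eq:close} and \eqref{eq:two} yield
\begin{align*}
\E[(T-1)T^5]&\le(1+o(1))\,\frac1n\sum_ih_i\,\E[\xi_iT_i^5]+o(1)\\
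&=(1+o(1))\,\frac1n\sum_ih_i\,\E[\bar\xi_iT_i^5]+o(1)
\ \le\ (\kappa+o(1))\,\E T^6+C\,\E T^5.
\end{align*}
As $\kappa<1$, we get $\E T^6\le C\,\E T^5\le C(\E T^6)^{5/6}$ for large $n$. The claim follows.

If $\bW$ has an eigenvalue in $[x-\eta,x+\eta]$, then $T\ge\frac1n\tr\bH\ge(2n\eta^2)^{-1}=n^{1/3}/2$. By Markov's inequality, this has probability $O(n^{-2})$. The set $\mathcal I$ is covered by $O(n^{2/3})$ such intervals, so it contains an eigenvalue with probability $O(n^{-4/3})$. The Borel--Cantelli lemma proves Proposition~\ref{prop:noout}.\qed

\subsection{Isolated eigenvalues of $\bL_\alpha$}\label{sec:isol}

We need the limit of bilinear forms in $\bQ$ only for vectors with small entries. It is deduced from Lemma~\ref{lem:diag} and Proposition~\ref{prop:noout} in Appendix~\ref{app:iso}.

\begin{lemma}[Bilinear forms]\label{lem:iso}
Let $\ba,\bb\in\R^n$ be deterministic, with entries $O(n^{-1/2})$. Almost surely, $\ba^\T\bQ(z)\bb-\sum_ia_ib_if_z(q_i)\to0$, locally uniformly on $\C\setminus\cS$.
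\end{lemma}

\paragraph{The limiting determinant.}
Put
\[
\bV=\frac{\bD_q^{1-\alpha}\bJ(\bI_K-\one_K\bc^\T)}{\sqrt n},\qquad
\ba=\frac{\bD_q^{1-\alpha}\one_n}{\sqrt n},\qquad
\bb=\frac{\sqrt n\,\bD_q^\alpha\one_n}{\bq^\T\one_n}.
\]
The last column of $\bU$ is $\bW\bb$, so that
\[
\tilde\bL_\alpha=\bW+\bV\bM\bV^\T-\bY\bm\Pi\bY^\T,\qquad
\bY=\begin{bmatrix}\ba&\bW\bb\end{bmatrix},\qquad
\bm\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
We have $\ba^\T\bb=1$, $\bV^\T\bb=\hat\bc-\bc\to0$, $\bb^\T\bb\to v_\mu/m_\mu^2$, and $\bb^\T\bW\bb\to0$ by Lemma~\ref{lem:elem}. Lemma~\ref{lem:iso}, \eqref{eq:lln} and $(\bI_K-\bc\one_K^\T)\bc=0$ give
\begin{align*}
\bV^\T\bQ\bV&\to E_2\,(\cD(\bc)-\bc\bc^\T),&\bV^\T\bQ\ba&\to0,&\bV^\T\bQ\bb&\to0,\\
\ba^\T\bQ\ba&\to E_2,&\ba^\T\bQ\bb&\to e_{10}/m_\mu,&\bb^\T\bQ\bb&\to e_{0,-1}/m_\mu^2.
\end{align*}
As in \cite{TC16}, the vector $\bW\bb$ is handled by $\bQ\bW=\bI_n+z\bQ$ and $\bW\bQ\bW=\bW+z\bI_n+z^2\bQ$. We find $\bV^\T\bQ\bY\to0$ and
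\begin{equation}\label{eq:Phi}
\bY^\T\bQ\bY-\bm\Pi\to\bm\Phi(z):=
\begin{bmatrix}E_2&ze_{10}/m_\mu\\ze_{10}/m_\mu&z(v_\mu+ze_{0,-1})/m_\mu^2\end{bmatrix}.
\end{equation}
In particular, $\det(\bI_2-\bY^\T\bQ\bY\bm\Pi)\to-\det\bm\Phi=\phi$. By Sylvester's determinant identity,
\[
\frac{\det(\tilde\bL_\alpha-z\bI_n)}{\det(\bW-z\bI_n)}
=\det\begin{bmatrix}\bI_K+\bV^\T\bQ\bV\bM&-\bV^\T\bQ\bY\bm\Pi\\ \bY^\T\bQ\bV\bM&\bI_2-\bY^\T\bQ\bY\bm\Pi\end{bmatrix}\to F(z),
\]
almost surely and locally uniformly on the connected set $\C\setminus\cS$. The limit is not identically zero, because $F(z)\to1$ as $z\to\infty$. By Proposition~\ref{prop:noout}, the denominator has no zero near $\rho$ for large $n$. Hurwitz's theorem now shows that the number of eigenvalues of $\tilde\bL_\alpha$ converging to $\rho$ is the order of vanishing of $F$ at $\rho$. By Theorem~\ref{thm:approx} and Weyl's inequality, the same holds for $\bL_\alpha$.

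\paragraph{Identification of the multiplicity.}
Assume $e_{10}(\rho)\ne0$. Then $\rho\ne0$, since $e_{10}$ is odd. The range of $\bar\bM$ lies in $\one_K^\perp$; let $\ell_1,\dots,\ell_{K-1}$ be the eigenvalues of its restriction to that subspace. The matrix $\bG_z$ multiplies $\bc$ by $1+\theta(z)$ and acts as $\bI_K+E_2(z)\bar\bM$ on $\one_K^\perp$. Its eigenvalues are thus $1+\theta(z)$ and the $1+\ell_jE_2(z)$. At $z=\rho$ it is diagonalizable, because $\bG_\rho\cD(\bc)$ is real symmetric. On the other hand, the definitions give
\[
F(z)=\phi(z)\prod_{j=1}^{K-1}\big(1+\ell_jE_2(z)\big),\qquad\phi(z)=-\frac{ze_{10}(z)}{m_\mu}\big(1+\theta(z)\big).
\]
It remains to check that each of these $K$ factors of $F$ has at most a simple zero at $\rho$. For $1+\ell_jE_2$, this follows from $E_2'(\rho)>0$.

Suppose that $\phi(\rho)=0$. The real symmetric matrix $\bm\Phi(\rho)$ is then singular, with nonzero off-diagonal entries, so it has rank one and nonzero trace. If the real unit vector $\bv$ spans its kernel, then by \eqref{eq:Phi},
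\[
\phi'(\rho)=-\tr\bm\Phi(\rho)\cdot\bv^\T\bm\Phi'(\rho)\bv,\qquad
\bv^\T\bm\Phi'(\rho)\bv=\lim_n\|\bQ(\rho)\bY\bv\|^2.
\]
The limit is positive, because $\|\bY\|=O(1)$ and $\bY^\T\bQ(\rho)\bY\bv\to\bm\Pi\bv\ne0$. Hence $\phi'(\rho)\neq0$, which proves Theorem~\ref{thm:isol}.\qed

\medskip
The function $E_2$ is continuous and strictly increasing on each component of $\R\setminus\cS$. It is odd and vanishes at infinity. It therefore maps $(S,\infty)$ onto $(-1/\tau,0)$, $(-\infty,-S)$ onto $(0,1/\tau)$, and a bounded component onto the open interval between its one-sided limits, each time bijectively. Solving $E_2(\rho)=-1/\ell$ proves Corollary~\ref{cor}.\qed

\appendix

\section{Intermediary results: proof of Lemma~\ref{lem:elem}}\label{app:elem}

The law of large numbers gives $\hat\bc\to\bc$. Condition on the weights. For unit vectors $\ba,\bb$, we have $\ba^\T\bX\bb=\sum_{i<j}X_{ij}(a_ib_j+a_jb_i)$, and the squares of the coefficients sum to at most $2$. By Hoeffding's inequality,
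\[
\mathbb P(|\ba^\T\bX\bb|>t)\le2e^{-t^2}.
\]
First take $t=2\sqrt n$ and $\ba=\bb$ in a $\frac14$-net of the sphere with at most $9^n$ points. The norm of $\bX$ is at most twice the maximum of $|\ba^\T\bX\ba|$ over this net. Next take $t=2\sqrt{\log n}$, $\bb=\one_n/\sqrt n$ and $\ba\in\{\bb,\mathbf e_1,\dots,\mathbf e_n\}$. The Borel--Cantelli lemma gives the two displayed bounds of the lemma, and also $\max_i|(\bX\one_n)_i|\le2\sqrt{n\log n}$. Hence $d_i=q_i\,\bq^\T\one_n+O(\sqrt{n\log n})$ uniformly in $i$. Summing over $i$ gives $2m=(1+o(1))(\bq^\T\one_n)^2$, and so $\max_i|\hat q_i-q_i|\to0$.\qed

\section{Deterministic equivalents}

\subsection{Proof of Lemma~\ref{lem:diag}}\label{app:diag}

Fix an integer $\eta_0\ge2$ such that $\eta_0^2\ge2\max_i\sum_j\sigma_{ij}$ for all large $n$. We descend to $z$ through the points $z+\mathrm irn^{-2}$, $r=\eta_0n^2,\dots,1,0$. They lie in the compact set $(\cK\cap\overline{\C^+})+\mathrm i[0,\eta_0]$, which avoids $\cS$ and on which we use \eqref{eq:dyson}. With overwhelming probability, \eqref{eq:hw} holds for $\bN=\bQ^{(i)}$, for all $i$ and at all these points. The rest of the argument is deterministic.

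Consider one of the points, still written $z$, with imaginary part $\eta$, and suppose that $\max_j|Q_{jj}-f_j|\le1$ there. By \eqref{eq:ward}, $\|\bQ^{(i)}\|_F^2=\eta^{-1}\im\tr\bQ^{(i)}\le Cn/\eta$. So \eqref{eq:schur}--\eqref{eq:hw} give
\[
-\frac1{Q_{ii}}=z+\sum_j\sigma_{ij}Q_{jj}+O\Big(\frac{\log^2n}{\sqrt{n\eta}}\Big).
\]
Subtracting the first relation of \eqref{eq:dyson}, we obtain, with a uniform error,
\begin{equation}\label{eq:diff}
Q_{ii}-f_i=Q_{ii}f_i\sum_j\sigma_{ij}(Q_{jj}-f_j)+o(1).
\end{equation}

Let $\Delta=\max_i|Q_{ii}-f_i|/h_i$. At the highest point, $|Q_{ii}|$ and $|f_i|$ are at most $1/\eta_0$. So \eqref{eq:diff} applies, with $|Q_{ii}f_i|\sum_j\sigma_{ij}\le\frac12$, and gives $\Delta=o(1)$. At any point where \eqref{eq:diff} applies, the bound $|Q_{ii}|\le(1+C\Delta)|f_i|$ and the second relation of \eqref{eq:dyson} give
\[
\Delta\le(1+C\Delta)\,\kappa\Delta+o(1).
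\]
Hence there are a constant $\delta>0$ and a sequence $\delta_n\to0$ such that, at each point, $\Delta\le\delta$ implies $\Delta\le\delta_n$. Between consecutive points, $\Delta$ changes by $O(n^{-2/3})$, because $\|\bQ'(z)\|\le\eta^{-2}\le n^{4/3}$. For large $n$, induction gives $\Delta\le\delta_n$ at all the points.\qed

\subsection{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

Fix $z\in\C^+$. The variable $\bx_i^\T\bb=b_i-\bw_i^\T\bQ^{(i)}\bb$ has mean $b_i$. Since $\|\bQ^{(i)}\bb\|\le C$, Hoeffding's inequality gives $\|\bx_i^\T\bb\|_{L^8}=O(n^{-1/2})$, and likewise for $\ba$. By \eqref{eq:schur}, $(\bQ\bb)_i=Q_{ii}\,\bx_i^\T\bb$. Lemma~\ref{lem:diag}, the bound $|Q_{ii}|\le1/\im z$ and the Cauchy--Schwarz inequality then give
\[
\E[\ba^\T\bQ\bb]-\sum_ia_ib_if_i=\sum_ia_i\,\E\big[(Q_{ii}-f_i)\,\bx_i^\T\bb\big]=o(1).
\]

Next, decompose $\ba^\T\bQ\bb-\E[\ba^\T\bQ\bb]$ into martingale differences $Z_i$ along the $\sigma$-fields $\mathcal F_i$ generated by $\{W_{jl}:j,l\le i\}$. The variable $\ba^\T\bQ^{(i)}\bb$ has the same conditional expectation given $\mathcal F_i$ and given $\mathcal F_{i-1}$. Therefore
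\[
\|Z_i\|_{L^4}\le2\big\|\ba^\T(\bQ-\bQ^{(i)})\bb\big\|_{L^4}=2\big\|Q_{ii}(\bx_i^\T\ba)(\bx_i^\T\bb)\big\|_{L^4}=O(1/n).
\]
Burkholder's inequality gives $\E|\sum_iZ_i|^4=O(n^{-2})$, which is summable. This proves almost sure convergence at $z$, and hence on a countable dense subset of $\C^+$. By Proposition~\ref{prop:noout}, the functions in the lemma are, for large $n$, analytic and uniformly bounded near any given compact subset of $\C\setminus\cS$. Since $\C\setminus\cS$ is connected, Vitali's theorem makes the convergence locally uniform there.\qed

\end{document}
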